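# The Exact Penalty Threshold of DFedADMM under Accurate Local Training

Claude

*Autonomous unpublished manuscript*

## Abstract

DFedADMM (Li et al., 2023) combines local primal-dual training with one gossip step per round. Its original analysis requires a penalty parameter $\lambda\le 1/(96L)$. We determine how large $\lambda$ can be when local training is long enough to solve the subproblems to a small, fixed relative accuracy. Let the losses be $L$-smooth and $\ell$-weakly convex with bounded gradients, and let the gossip matrix have no eigenvalue below $-\omega$. The worst-case threshold $\lambda_*$ is the supremum of all $\lambda$ satisfying
$$(2-\omega)\ell\lambda<1-\omega,\qquad (1+2\omega)\ell L\lambda^2+\omega(L-\ell)\lambda<1+\omega .$$
Below $\lambda_*$, the mean squared fixed-point residual is $\mathcal O(1/T)$, plus terms for noise and sharpness-aware perturbations. Above $\lambda_*$, two clients in the plane can oscillate forever with exact gradients. We also show that, even for convex losses and exact averaging, a decreasing Lyapunov function built from the iterates' first-order data must span $\Omega(\log\lambda L)$ rounds. Our convergence proof compares rounds at distances of this order.

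## 1 Introduction

In decentralized federated learning (DFL), clients train on private data and average their models with their neighbors. Long local training pulls the models apart. Li et al. (2023) counter this in DFedADMM and DFedADMM-SAM with a dual variable and a proximal term of weight $1/\lambda$. The parameter $\lambda$ is also the effective step size of a round, and the optimization term in their bound is proportional to $1/(\lambda T)$. Their hypotheses give $\lambda\le\eta K\le 1/(96L)$ for $K$ local steps of size $\eta$. It is natural to ask how far more local work can raise this limit.

Standard ADMM theory does not answer the question. In DFedADMM, gossip replaces exact averaging, and each message is formed with the dual variable of the *previous* round. The result is a delayed recursion whose stability depends jointly on the negative curvature of the losses and the negative spectrum of the network.

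Our contributions are three-fold.

- **Convergence below the threshold.** For smooth, weakly convex losses with bounded gradients and sufficiently long local training, we bound the fixed-point residual of both algorithms for every $\lambda<\lambda_*$. On positive semidefinite networks, $\lambda_*=\min\{1/(2\ell),1/\sqrt{\ell L}\}$. This is 48 times the earlier limit under smoothness alone, and the ratio is unbounded as $\ell/L\to0$.
- **A matching counterexample.** In the same training regime, every $\lambda>\lambda_*$ admits a noiseless two-client instance on which DFedADMM never settles. The instance satisfies all four assumptions of Li et al.
- **A lower bound on Lyapunov memory.** For $\lambda L\ge16\cdot84^n$, we construct a periodic sequence in which every $n+1$ consecutive rounds form an exact run on some convex problem. No potential built from the first-order data of $n$ rounds can decrease along it.

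## 2 Related Work

Three lines of work bear on our results.

**Decentralized Federated Learning.** Sun, Li and Wang (2022) analyze local training with gossip. Shi et al. (2023) add sharpness-aware minimization (SAM), and Li et al. (2023) add dual variables modeled on FedPD (Zhang et al., 2021). These papers give sufficient parameter conditions. For decentralized gradient descent, the role of the smallest gossip eigenvalue and the bias of constant steps are classical (Yuan, Ling and Yin, 2016).

**ADMM and Primal-Dual Algorithms.** The closest sharp result is due to Themelis and Patrinos (2020). They obtain the tight range $\min\{1/L,1/(2\ell)\}$ for unrelaxed Douglas–Rachford splitting with a general nonconvex second term. Their iteration has neither the delay nor the gossip step.

For convex losses, exact local solves and a positive semidefinite gossip matrix, DFedADMM is an Arrow–Hurwicz method, that is, the method of Chambolle and Pock (2011) without extrapolation. He, You and Yuan (2014) show that such methods can fail, and prove convergence under strong convexity and a step restriction. Recent results cover small positive extrapolation (Upadhyaya, 2026) and averaged iterates in matrix games (Nan et al., 2026). These convex-concave analyses do not cover nonconvex losses or indefinite gossip matrices.

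**Multipliers and Interpolation.** Summing inequalities over several time lags and checking the sum in the frequency domain goes back to Zames and Falb (1968). Lessard, Recht and Packard (2016) brought this method to optimization. We use it with the interpolation inequalities of Taylor, Hendrickx and Glineur (2017). Our rotating sequences are inspired by the cycles of Goujaud, Taylor and Dieuleveut (2023). Theorem 3 limits fixed-window Lyapunov searches such as that of Taylor, Van Scoy and Lessard (2018).

## 3 Methodology

### 3.1 Problem Setup

There are $m$ clients, and the objective is $f=\frac1m\sum_i f_i$ on $\mathbb R^d$. We write $\bar x^t$ for the average model in round $t$, and $P=\mathbf 1\mathbf 1^\top/m$. A differentiable function $F$ has *curvature in* $[-a,b]$ if $F+\frac a2\|\cdot\|^2$ and $\frac b2\|\cdot\|^2-F$ are convex.

### 3.2 The DFedADMM Recursion

All clients start at a common point $x^0$ with $\hat g_i^{-1}=0$. In round $t$, client $i$ sets $x_{i,0}^t=x_i^t$ and takes $K$ steps
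$$x_{i,k+1}^t=x_{i,k}^t-\eta\big(g_{i,k}^t-\hat g_i^{t-1}+(x_{i,k}^t-x_i^t)/\lambda\big).\tag{1}$$
It then computes
$$\hat g_i^t=\hat g_i^{t-1}-\frac{x_{i,K}^t-x_i^t}{\lambda},\qquad z_i^t=x_{i,K}^t-\lambda\hat g_i^{t-1},\qquad x_i^{t+1}=\sum_jw_{ij}z_j^t.\tag{2}$$
Here $g_{i,k}^t$ is a minibatch gradient at $x_{i,k}^t$. DFedADMM-SAM evaluates it after a perturbation of length $\rho$, and $\rho=0$ gives DFedADMM.

Stack the client vectors, and let $W=[w_{ij}]$ act blockwise. Put $y^t=(x_{i,K}^t)_i$, $g^t=\lambda(\hat g_i^t)_i$ and $F(x)=\lambda\sum_if_i(x_i)$. Then (2) gives $z^t=x^t-g^t=y^t-g^{t-1}$, and hence
$$g^t=Wz^{t-1}-z^t,\qquad y^t=z^t-z^{t-1}+Wz^{t-2}.\tag{3}$$
This holds for all integers $t$ if we set $z^t=y^t=x^0$ and $g^t=0$ for $t<0$. The local subproblems are solved exactly when $g^t=\nabla F(y^t)$.

## 4 Convergence Analysis

All proofs are in the Appendix.

**Definition 1 (Gossip matrix).** $W$ is symmetric, nonnegative and stochastic, with $\psi=\|W-P\|<1$. We fix $\omega\in[0,1)$ such that $W\succeq-\omega I$.

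**Assumption 1 (Curvature).** Each $f_i$ has curvature in $[-\ell,L]$, where $0\le\ell\le L$ and $L>0$. The case $\ell=L$ is ordinary $L$-smoothness.

**Assumption 2 (Boundedness).** $\|\nabla f_i\|\le B$ and $f(x^0)-\inf f\le\Delta$. In particular, the heterogeneity $\|\nabla f_i-\nabla f\|$ is at most $2B$.

**Assumption 3 (Noise).** Minibatch gradients at $x_{i,k}^t$ are conditionally unbiased with variance at most $\sigma^2$. If $\rho>0$, each minibatch gradient is also $L$-Lipschitz.

**Definition 2 (Threshold).** Let
$$\Lambda_1(a)=1-\omega-(2-\omega)a,\qquad \Lambda_2(a,b)=1+\omega-\omega(b-a)-(1+2\omega)ab .$$
We define $\lambda_*\in(0,\infty]$ as the supremum of all $\lambda$ with $\Lambda_1(\lambda\ell)>0$ and $\Lambda_2(\lambda\ell,\lambda L)>0$.

We measure convergence by the squared fixed-point residual
$$\mathcal R_t=\frac1{m\lambda^2}\sum_i\Big\|x_i^t-\sum_jw_{ij}\big(x_j^t-\lambda\nabla f_j(x_j^t)\big)\Big\|^2 .$$
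It vanishes at the fixed points of noiseless DFedADMM. When $W=P$, it equals $\|\nabla f(\bar x^t)\|^2$. Set $\Gamma^2=B^2+\sigma^2+L^2\rho^2$.

**Theorem 1 (Convergence).** *Let Assumptions 1–3 hold and let $\lambda<\lambda_*$. There is a constant $C$, depending only on $(\lambda\ell,\lambda L,\omega)$, such that if $\eta\le\lambda/(1+\lambda L)$ and $\eta K\ge C\lambda$, then for every $T\ge1$,*
$$\frac1T\sum_{t=0}^{T-1}\mathbb E\mathcal R_t\le C\Big(\frac{\Delta}{\lambda T}+\frac{\Gamma^2}{(1-\psi)^2T}+\frac{\eta\sigma^2}{\lambda}+L^2\rho^2\Big).$$

**Theorem 2 (Counterexample).** *Let $\lambda>\lambda_*$, and let $W$ be the two-client gossip matrix with eigenvalues $1$ and $-\omega$. There is a constant $C'$, depending only on $(\lambda\ell,\lambda L,\omega)$, with the following property. Whenever $\eta\le\lambda/(1+\lambda L)$ and $\eta K\ge C'\lambda$, there are losses $f_1,f_2$ on $\mathbb R^2$ and a starting point satisfying Assumptions 1–2, for some finite $B$ and $\Delta$, such that DFedADMM with exact gradients has*
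$$\liminf_{T\to\infty}\frac1T\sum_{t<T}\mathcal R_t>0\qquad\text{and}\qquad\liminf_{T\to\infty}\frac1T\sum_{t<T}\|\nabla f(\bar x^t)\|^2>0 .$$

**Corollary 1.** *The threshold in Theorems 1 and 2 takes the following values.*

| Losses | Networks | $\lambda_*$ |
|---|---|---|
| $L$-smooth | $W\succeq-\omega I$ | $\dfrac{1-\omega}{(2-\omega)L}$ |
| $L$-smooth, $\ell$-weakly convex | $W\succeq0$ | $\min\Big\{\dfrac1{2\ell},\dfrac1{\sqrt{\ell L}}\Big\}$ |
| $L$-smooth, convex | $W\succeq-\omega I$ | $\dfrac{1+\omega}{\omega L}$, infinite if $\omega=0$ |

**Remark 1.** The required number of local steps does not grow with $T$. For large $K$, taking $\eta=C\lambda/K$ makes the noise term $\mathcal O(\sigma^2/K)$. If $\psi>0$, the fixed points carry the usual gossip bias, and the residual controls the gradient through
$$\mathbb E\|\nabla f(\bar x^t)\|^2\le2\,\mathbb E\mathcal R_t+4\Big(\frac{\lambda L\Gamma\psi}{1-\psi}\Big)^2.\tag{4}$$
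The failure in Theorem 2 is distinct from this bias, since the iterates approach no fixed point.

The proof of Theorem 1 compares rounds up to $\mathcal O(\log(2+\lambda L))$ apart. The next result explains why long comparisons arise, already in a case where $\lambda_*=\infty$.

**Theorem 3 (Memory lower bound).** *Let $n\ge1$, $\lambda L\ge16\cdot84^n$, $m=2$ and $W=P$. In dimension $2n+2$ there is a periodic sequence obeying (2) for which $\|\bar x^{t+1}-\bar x^t\|$ is a positive constant and the following holds. For every $t$, there are convex $L$-smooth losses with bounded gradients such that $\min f_i=f_i(0)=0$ and*
$$\nabla f_i(x_{i,K}^s)=\hat g_i^s,\qquad f_i(x_{i,K}^s)=\frac1{4\lambda}\qquad(t\le s\le t+n,\ i=1,2).$$

**Remark 2.** Every $n+1$ consecutive rounds of this sequence form a run with exact local solves. Consider any function of the variables and loss values $f_i(x_{i,K}^s)$ of $n$ consecutive rounds, together with the first-order data at a minimizer. Suppose that on every exact run, from any state, it decreases strictly whenever the average model moves. It would then decrease around a full period, which is impossible. Such a Lyapunov function therefore needs $n>\log_{84}(\lambda L/16)$, whether or not it is quadratic.

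## 5 Conclusions and Future Work

Under accurate local training and bounded gradients, two explicit inequalities determine the worst-case penalty range of DFedADMM. Beyond that range, arbitrarily long local training cannot guarantee convergence. We have not treated the endpoint $\lambda=\lambda_*$ or optimized the constant $C$. The threshold for short local training, and the threshold for an individual network, also remain open.

## Appendix: Proofs for Analysis

We use the interpolation theorem of Taylor, Hendrickx and Glineur (2017). Finitely many triples $(y_j,g_j,F_j)$ are points, gradients and values of a convex $b$-smooth function if and only if
$$F_j\ge F_k+\langle g_k,y_j-y_k\rangle+\frac1{2b}\|g_j-g_k\|^2\quad\text{for all }j,k.\tag{5}$$

### A.1 Preliminary Lemmas

Write $Q(y,g)=\langle g+ay,\,by-g\rangle$.

**Lemma 1 (Curvature inequality).** *Let $F$ have curvature in $[-a+\varepsilon,b-\varepsilon]$, where $0\le2\varepsilon<a+b$. Put $\delta y=y-y'$ and $\delta g=\nabla F(y)-\nabla F(y')$. Then*
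$$(a+b)\big|2F(y)-2F(y')-\langle\nabla F(y)+\nabla F(y'),\delta y\rangle\big|\le Q(\delta y,\delta g)-\tfrac{\varepsilon(a+b)}2\|\delta y\|^2 .$$

*Proof.* For $\varepsilon=0$, apply (5) in both directions to the convex $(a+b)$-smooth function $F+\frac a2\|\cdot\|^2$. For general $\varepsilon$, note that
$$\frac{Q(\delta y,\delta g)}{a+b}=\frac{a+b}4\|\delta y\|^2-\frac1{a+b}\Big\|\delta g-\frac{b-a}2\delta y\Big\|^2 .$$
Replacing $(a,b)$ by $(a-\varepsilon,b-\varepsilon)$ lowers this quantity by at least $\frac\varepsilon2\|\delta y\|^2$. ∎

Define $p_0=(b-a)/2-3ab/4$.

**Lemma 2.** *Let $0\le a\le b$, $\Lambda_1(a)\ge0$ and $p_0\le0$. Then $\Lambda_2(a,b)\ge0$, with strict inequality if $p_0<0$.*

*Proof.* The hypotheses give $b-a\le\frac32ab$ and $a\le\frac{1-\omega}{2-\omega}$. Hence
$$ab\le\frac{2a^2}{2-3a}\le\frac{2(1-\omega)^2}{(2-\omega)(1+\omega)},$$
where the first inequality is strict if $p_0<0$. It follows that
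$$\Lambda_2\ge1+\omega-\big(1+\tfrac72\omega\big)ab\ge\frac{4\omega^2(3-2\omega)}{(2-\omega)(1+\omega)}\ge0.\qquad∎$$

Taking $a=b$ proves the first row of Corollary 1. The other rows follow directly from Definition 2.

Call weights $(u_k,v_k)_{k=1}^n$ *admissible* if $|v_k|\le u_k$, $u_1>0$ and $\sum_k kv_k\ge0$. For $\theta\in(0,\pi]$, write
$$S=2-2\cos\theta,\qquad U=\sum_ku_k(1-\cos k\theta),\qquad V=\sum_kv_k\sin k\theta .$$

**Lemma 3 (Long-range weights).** *Let $h>0$, $\alpha\ge0$, $0\le\beta\le h/2$ and $\alpha+4\beta\le1$. There are admissible weights with $n=\mathcal O(\log(2+1/h))$, and a function $\phi(\theta)\ge0$, such that*
$$V\sin\theta=\alpha S(U/2-\phi)+\beta(2-S/2)U,\qquad(1-S)\phi\le hSU.\tag{6}$$

*Proof.* **Construction.** Expand $1-\sqrt{1-x}=\sum_{j\ge1}\tau_jx^j$. The coefficients $\tau_j=\binom{2j}j/((2j-1)4^j)$ are positive and decreasing, and
$$r_N:=1-\sum_{j\le N}\tau_j=(2N-1)\tau_N.$$
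Let $N\ge1$ be the least integer with
$$h_N:=\tfrac13\tau_{N+1}(3/4)^{\max\{N-2,0\}}\le h .$$
Put $n=2N+1$ and $\xi=r_N/(2N)$. Define
$$R=1-\cos\theta+\sum_{j=1}^N\big[\tau_j(1-\cos^{2j}\theta)+\xi(1-\cos2j\theta)\big],$$
$$\phi=1-\cos\theta-\sum_{j=1}^N\tau_j\sin^{2j}\theta=|\cos\theta|-\cos\theta+\sum_{j>N}\tau_j\sin^{2j}\theta\ge0 ,$$
and take
$$U=(1+\cos\theta)R+(1-\cos\theta)\phi,\qquad V=\alpha(R-\phi)\sin\theta+\beta U\cot(\theta/2).$$
The identity in (6) follows from $(R-\phi)\sin^2\theta=S(U/2-\phi)$. Since $R$ and $\phi$ vanish at $0$, we also have $\sum_k kv_k=V'(0)=\beta U''(0)\ge0$.

**Coefficients.** With $\zeta=e^{i\theta}$, write
$$(R+\phi)+\zeta(R-\phi)=\sum_{k\ne0}\kappa_k(1-\zeta^k).$$
The real and imaginary parts of this expression are $U$ and $(R-\phi)\sin\theta$. Expand
$$\sum_{j=1}^N\tau_j\cos^{2j}\theta=\sum_{j=0}^N\gamma_j\cos2j\theta,\qquad\gamma_j\ge0,\quad\sum_j\gamma_j=1-r_N.$$
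Replacing $\cos\theta$ by $\sin\theta$ on the left multiplies $\gamma_j$ by $(-1)^j$. Thus $\kappa_1=r_N-N\xi=N\xi$, and for $1\le j\le N$,
$$\kappa_{\pm2j}=\tfrac12\big(\xi+(1+(-1)^j)\gamma_j\big),\qquad\kappa_{1\pm2j}=\tfrac12\big(\xi+(1-(-1)^j)\gamma_j\big),$$
except that $\kappa_{-1}$ has an additional summand $1$. All other coefficients vanish. In particular, all are nonnegative, $\kappa_k\ge\xi/2$ for $1\le|k|\le2N$, and $\sum_{|k|\ge2}\kappa_k\le2$.

Put $\bar u_k=\sum_{j>k}u_j$. The identity $(1-\cos k\theta)\cot(\theta/2)=\sin k\theta+2\sum_{j=1}^{k-1}\sin j\theta$ gives
$$u_k=\kappa_k+\kappa_{-k},\qquad v_k=\alpha(\kappa_{-k}-\kappa_k)+\beta(u_k+2\bar u_k).$$

If $N=1$, then $u=(13/8,1/4,3/8)$. Hence $\bar u_k\le\frac32u_k$ and $|v_k|\le(\alpha+4\beta)u_k\le u_k$.

If $N\ge2$, minimality gives $\beta<\tau_N/6\le1/48$, while $\xi\ge\frac34\tau_N$. Hence $4\beta\le\frac89\xi\le(1-\beta)\xi$. For $k\le2N$,
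$$|v_k|\le(1-\beta)(u_k-\xi)+\beta u_k+4\beta\le u_k .$$
For $k=2N+1$ we have $\bar u_k=0$, so again $|v_k|\le u_k$. The weights are therefore admissible.

**The inequality in (6).** Only $S\le1$ needs proof. In this range $\cos\theta\ge1/2$ and $\sin^2\theta\le\min\{S,3/4\}$.

For $N=1$, we have $\phi=S^2/8$ and $U\ge\frac S2(2-\frac S2)(3-\frac S2)\ge3S(1-S)$. Thus $(1-S)\phi\le SU/24=h_1SU$.

For $N\ge2$, we have
$$\phi\le\tau_{N+1}(3/4)^{N-2}S\sin^2\theta\tan^2\theta,\qquad(1-S)\tan^2\theta\le\frac{S(1-S)}{(1-S/2)^2}\le\frac12,$$
and $U\ge(1+\cos\theta)(1-\cos\theta+\frac12\sin^2\theta)\ge\frac74\sin^2\theta$. Together these give $(1-S)\phi\le h_NSU$. ∎

**Lemma 4 (Frequency inequality).** *Let $0<a\le b$ and $\Lambda_1,\Lambda_2,p_0\ge0$. Put $q=e^{-i\theta}$, $G=1-wq$ and $Y=1-q+wq^2$. There are admissible weights with $n=\mathcal O(\log(2+b))$ such that, for all $w\in[-\omega,1]$ and all $\theta$,*
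$$\Psi:=U\operatorname{Re}\big[(G+bY)\overline{(G-aY)}\big]-(a+b)V\operatorname{Im}(Y\bar G)\ge0 .$$

*Proof.* By evenness and continuity, take $\theta\in(0,\pi]$. Note that $\Lambda_2\ge0$ implies $ab\le1$. Given admissible weights, define $p=p(\theta)$ by
$$(a+b)V\sin\theta=U\big[ab(1-S/4)+(p_0-p)S\big].$$
Set $h=1/(a+b)$ and $\beta=abh/2$. We choose the weights in two ways.

- **Case A: $p_0\le1$.** Take $n=1$, $u_1=1$ and $v_1=\beta\le1$. Then $p=p_0$.
- **Case B: $p_0>1$.** Apply Lemma 3 with $\alpha=2(p_0-1)h$. This is allowed because $\alpha+4\beta=h(b-a+ab/2-2)\le1$. Then $p=1+\alpha\phi/(hU)\ge1$.

In both cases $p\ge0$ and $p(1-S)\le1$, by (6) in Case B.

Let $J=(1-w)^2+w(S-1)$. Direct expansion gives
$$|G|^2=J+w,\qquad|Y|^2=SJ+w^2(1-S),\qquad Y\bar G=w(1-w)+\tfrac12SJ+iJ\sin\theta .$$
Substituting these expressions yields
$$\Psi/U=(1-w)\Lambda(w)+S\big[w(1-ab)+abw^2+pJ\big],\tag{7}$$
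where $\Lambda(w)=(1-w)(1-ab)+w(b-a+ab)$. This affine function is nonnegative on $[-\omega,1]$, because $\Lambda(-\omega)=\Lambda_2$ and $\Lambda(1)\ge0$. We now check (7) in four ranges.

- If $w\ge0$ and $S\ge1$, every term is nonnegative.
- If $w\ge0$ and $S\le1$, then $(1-w)\Lambda(w)\ge Sabw(1-w)$ and $J\ge-w(1-S)$. Thus $\Psi/U\ge Sw[1-p(1-S)]\ge0$.
- If $w<0$ in Case B, then $pJ\ge J\ge-w$, so the bracket is nonnegative.
- If $w<0$ in Case A, then (7) is concave in $S\in[0,4]$ and nonnegative at $S=0$. At $S=4$ it equals $[1+w+b(2+w)][1+w-a(2+w)]$, which is nonnegative because $\Lambda_1\ge0$. ∎

Write $e^t=\nabla F(y^t)-g^t$, $\dot y^t=y^t-y^{t-1}$ and $\dot g^t=g^t-g^{t-1}$. From now on, $C$ denotes constants depending only on $(\lambda\ell,\lambda L,\omega)$.

**Lemma 5 (Local training).** *Let Assumptions 1–3 hold. Suppose that $\lambda\ell\le1/2$, $s:=\eta/\lambda\le1/(1+\lambda L)$ and $sK\ge4$. Then, for $t\ge0$, $\mathbb E\|g^t\|^2\le2m\lambda^2\Gamma^2$ and*
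$$\mathbb E\|e^t\|^2\le C\exp(-sK/2)\,\mathbb E\|\dot g^t\|^2+Cm\lambda^2(s\sigma^2+L^2\rho^2).$$

*Proof.* Each $g_{i,k}^t$ is an unbiased minibatch gradient plus a vector of norm at most $L\rho$. Its second moment is therefore at most $2\Gamma^2$. Unrolling (1), as in Li et al. (2023), gives
$$\hat g_i^t=(1-s)^K\hat g_i^{t-1}+\sum_{k<K}s(1-s)^{K-1-k}g_{i,k}^t .$$
This is a convex combination, so the first claim follows by induction.

The steps (1) are perturbed gradient steps of size $s$ on
$$\varphi(y)=F(y)-\langle g^{t-1},y\rangle+\tfrac12\|y-x^t\|^2.$$
This function is $\frac12$-strongly convex and $(1+\lambda L)$-smooth. An exact step thus contracts the distance to its minimizer $y_*$ by the factor $1-s/2$. By Young's inequality, the mean squared distance $D_k$ after $k$ steps satisfies
$$D_{k+1}\le(1-s/2)D_k+2sm\lambda^2(s\sigma^2+L^2\rho^2).$$
Hence $D_K\le\exp(-sK/2)D_0+4m\lambda^2(s\sigma^2+L^2\rho^2)$.

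Since $x^t-y^t=\dot g^t$, we have $D_0\le2\mathbb E\|\dot g^t\|^2+2D_K$. The last term can be absorbed because $sK\ge4$. Finally, $e^t=\nabla\varphi(y^t)$, so $\mathbb E\|e^t\|^2\le(1+\lambda L)^2D_K$. ∎

### A.2 Proof of Theorem 1

Choose $\varepsilon>0$ such that $\Lambda_1,\Lambda_2>0$ at $(a,b)=(\lambda\ell+\varepsilon,\lambda L+\varepsilon)$. If $p_0<0$, increase $b$ until $p_0=0$. By Lemma 2, $\Lambda_2\ge0$ still holds. Take the weights of Lemma 4 and define
$$E_t=\sum_{k=1}^n\Big[u_kQ(y^t-y^{t-k},g^t-g^{t-k})+(a+b)v_k\langle g^t+g^{t-k},y^t-y^{t-k}\rangle\Big].$$
Put $M=m\lambda^2\Gamma^2/(1-\psi)^2$. Unless indicated otherwise, sums over $t$ run over $0\le t<T$.

**Bounded disagreement.** Equation (3), Lemma 5 and a geometric sum give
$$\mathbb E\|(I-P)z^t\|^2\le2M,\qquad\mathbb E\|(I-P)x^t\|^2\le2\psi^2M.$$
Since $\|\frac1m\sum_i\nabla f_i(x_i^t)\|^2\le\mathcal R_t$, the second bound proves (4). Also $Pz^t-Pz^{t-1}=-Pg^t$, so
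$$\mathbb E\|z^t-Pz^{T-1}\|^2\le CM\qquad(T-n-2\le t<T).\tag{8}$$

**Bounded quadratic terms.** Define $\tilde z^t=z^t$ for $t<T$ and $\tilde z^t=Pz^{T-1}$ for $t\ge T$. Define $\tilde g,\tilde y$ by (3), and $\tilde E_t$ accordingly. The sequences $\tilde g^t$, $\tilde y^t-\tilde y^{t-k}$ and $\tilde z^t-\tilde z^{t-1}$ have finite support.

In the eigenspace of $W$ with eigenvalue $w$, let $(1-q)Z_w$ be the transform $\sum_{t\in\mathbb Z}(\tilde z^t-\tilde z^{t-1})q^t$. The transforms of $\tilde g^t$ and $\tilde y^t-\tilde y^{t-k}$ are then $-GZ_w$ and $(1-q^k)YZ_w$. We have
$$|1-q^k|^2=2(1-\cos k\theta),\qquad(1+\bar q^k)(1-q^k)=2i\sin k\theta.$$
Parseval's identity and Lemma 4 therefore give
$$\sum_{t\in\mathbb Z}\tilde E_t=-\frac1\pi\sum_w\int_{-\pi}^{\pi}\Psi\,\|Z_w\|^2\,d\theta\le0 .$$
Now $\tilde E_t=E_t$ for $t<T$, and $\tilde E_t=0$ for $t<0$ and for $t\ge T+n+2$. The remaining $n+2$ terms are bounded quadratic forms in the vectors in (8). Consequently,
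$$\mathbb E\sum_tE_t\le CM.\tag{9}$$

**Bounded function values.** Telescoping gives
$$\sum_t\big[F(y^{t-k})-F(y^t)\big]=kF(x^0)-\sum_{j=1}^kF(y^{T-j}).$$
The function $F$ is $\lambda B\sqrt m$-Lipschitz. By (3) and (8), replacing each $y^{T-j}$ by $Pz^{T-1}$ changes the expectation by at most $CM$. Moreover, $F(x^0)-F(Pz^{T-1})\le m\lambda\Delta$ and $\sum_k kv_k\ge0$. Hence
$$\mathbb E\sum_t\sum_kv_k\big[F(y^{t-k})-F(y^t)\big]\le C(m\lambda\Delta+M).\tag{10}$$

**Bounded residual.** Let $E_t'$ be $E_t$ with every $g^j$ replaced by $\nabla F(y^j)$. Apply Lemma 1 to each pair $(y^t,y^{t-k})$, multiply by $u_k$, and use $|v_k|\le u_k$. This yields
$$\tfrac12\varepsilon(a+b)u_1\|\dot y^t\|^2\le E_t'+2(a+b)\sum_kv_k\big[F(y^{t-k})-F(y^t)\big].$$
Since $\nabla F$ is Lipschitz,
$$|E_t'-E_t|\le C\sum_k\big(\|e^t\|+\|e^{t-k}\|\big)\big(\|y^t-y^{t-k}\|+\|e^t\|+\|e^{t-k}\|\big).$$
For $t<0$ we have $\dot y^t=0$ and $\|e^t\|^2\le M$. Write $y^t-y^{t-k}$ as a sum of increments, sum over $t$, and apply Young's inequality with (9) and (10). Using also $\|\dot g^t\|\le\lambda L\|\dot y^t\|+\|e^t\|+\|e^{t-1}\|$, we obtain
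$$\mathbb E\sum_t\big(\|\dot y^t\|^2+\|\dot g^t\|^2+\|e^t\|^2\big)\le C\Big(m\lambda\Delta+M+\mathbb E\sum_t\|e^t\|^2\Big).$$
Insert Lemma 5 on the right. If $\eta K/\lambda$ is large enough, the resulting $\dot g$ terms can be absorbed. The left side is then at most
$$C\big(m\lambda\Delta+M+Tm\lambda^2(\eta\sigma^2/\lambda+L^2\rho^2)\big).$$
Finally,
$$x^t-W(x^t-\nabla F(x^t))=W\big(\dot g^{t-1}-\dot y^t+\nabla F(x^t)-g^t\big),$$
and $\|\nabla F(x^t)-g^t\|\le\lambda L\|\dot g^t\|+\|e^t\|$. Summing squared norms and dividing by $m\lambda^2T$ proves the theorem. ∎

### A.3 Proof of Theorem 2

**The instance.** Let $(a_0,b_0)=\lambda_*(\ell,L)$ and $(a,b)=\lambda'(\ell,L)$, where $\lambda'\in(\lambda_*,\lambda)$ is close to $\lambda_*$. In particular, $a<1$. All limits below are taken as $\lambda'\downarrow\lambda_*$. For $\mu\in(-a,b)$, let
$$A=\begin{pmatrix}\mu&\sqrt{(b-\mu)(a+\mu)}\\ \sqrt{(b-\mu)(a+\mu)}&b-a-\mu\end{pmatrix}.$$
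Its eigenvalues are $b$ and $-a$. Take
$$f_1(x)=\frac{x^\top Ax}{2\lambda},\qquad f_2(x)=f_1\big(\operatorname{diag}(1,-1)x\big),\qquad x^0=(1,0)^\top.$$
We modify these losses far from the origin at the end of the proof.

The two clients remain mirror images, so we follow only client 1. On its variables, gossip acts as $\Omega=\operatorname{diag}(1,-\omega)$. If $X_t$ is the first coordinate of its model, then $\bar x^t=(X_t,0)^\top$ and $\nabla f(\bar x^t)=\mu\bar x^t/\lambda$.

First suppose that the local solves are exact. Then
$$(I+A)g^t=A(x^t+g^{t-1}),\qquad x^{t+1}=\Omega(x^t-g^t).$$
Up to a positive factor, this linear system on $\mathbb R^4$ has characteristic polynomial
$$\chi(\zeta)=\det\big[\zeta(\zeta I-\Omega)+A((\zeta^2-\zeta)I+\Omega)\big]=\sum_{j=0}^4\chi_j\zeta^j,$$
with
$$\begin{aligned}
\chi_4&=1+b-a-ab,&\chi_3&=(1+\omega)\mu-1+\omega-2(b-a)+2ab,\\
\chi_1&=\omega(b-a)+(1-\omega)ab,\quad&\chi_2&=\chi_4-\chi_1-1-\omega,\qquad\chi_0=\omega ab .
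\end{aligned}$$
We choose $\mu\ne0$ so that one simple root, or one simple conjugate pair, lies on the unit circle and all other roots lie inside it. We also show that the critical roots cross the circle as $\mu$ varies.

**Case 1: $\Lambda_1(a_0)=0$.** We have
$$\chi(-1)=(1+\omega)(b-\mu)+(2+3b)\Lambda_1(a).$$
Choose $\mu$ so that $\chi(-1)=0$. Then $\mu<b$ and $\mu\to b_0$. The limiting polynomial is
$$\big[(1+b_0)(\zeta^2-\zeta)+b_0\big](1-a_0)(\zeta+1)\big(\zeta+\omega(1-\omega)\big).$$
Its root $-1$ is simple, and its other roots lie inside the circle. The same holds for $\lambda'$ near $\lambda_*$. The critical root crosses the circle because $d\zeta/d\mu=(1+\omega)/\chi'(-1)$ is real and nonzero.

**Case 2: $\Lambda_2(a_0,b_0)=0$.** We have $\operatorname{Im}[e^{-3i\theta}\chi(e^{i\theta})]=\Xi(\cos\theta)\sin\theta$, where
$$\Xi(c)=1+\omega+\chi_1(1-2c)-\chi_0(4c^2-1).$$
Here $\Xi(1)=\Lambda_2(a,b)$ is negative and tends to $0$. On $[0,1]$ we have $\Xi'\le-2\chi_1$, and $\chi_1$ has a positive limit. So $\Xi$ has a root $c=\cos\theta<1$ with $c\to1$.

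Choose $\mu$ so that the real part of $e^{-3i\theta}\chi(e^{i\theta})$ also vanishes. Then
$$\chi(\zeta)=(\zeta^2-2c\zeta+1)\big(\chi_4\zeta^2+(\chi_1+2c\chi_0)\zeta+\chi_0\big).$$
A real quadratic $\zeta^2+s_1\zeta+s_0$ has both roots inside the circle if $|s_0|<1$ and $|s_1|<1+s_0$. For the second factor, it thus suffices that $\chi_4-\chi_1-\chi_0$ have a positive limit.

Lemma 2 gives $b_0-a_0\ge\frac32a_0b_0$. Together with $\Lambda_2(a_0,b_0)=0$, this gives $(1+\frac72\omega)a_0b_0\le1+\omega<2$. The limit in question is therefore
$$1+(1-\omega)(b_0-a_0)-2a_0b_0\ge1-\tfrac{1+3\omega}2a_0b_0>0 .$$

Next we check that $\mu\in(-a,b)\setminus\{0\}$. We have $(1+\omega)\mu=\chi(1)-\omega ab$, where $\chi(1)$ is positive and tends to $0$. If $\omega\ell=0$, then $\mu$ is small and positive. Otherwise $\mu\to-\omega a_0b_0/(1+\omega)$, which lies in $(-a_0,0)$ provided that $\omega b_0<1+\omega$. This is clear if $b_0\le1$. If $b_0>1$, it follows from
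$$1+\omega-\omega b_0=a_0\big((1+2\omega)b_0-\omega\big)>0.$$

To verify crossing, put $H(\zeta)=\zeta^{-3}\chi(\zeta)$. At the critical root,
$$\frac{d\log\zeta}{d\mu}=-\frac{1+\omega}{\zeta H'(\zeta)},\qquad\operatorname{Re}\big[\zeta H'(\zeta)\big]=-\Xi'(c)\sin^2\theta\ne0 .$$
Hence $d|\zeta|/d\mu\ne0$.

**The initial point excites the critical mode.** By (3), the vector
$$z^t-\Omega z^{t-1}+A(z^t-z^{t-1}+\Omega z^{t-2})$$
equals $Ax^0$ for $t<0$ and $0$ for $t\ge0$. Taking differences and applying Cramer's rule gives
$$\sum_{t\ge0}(X_{t+1}-X_t)\zeta^{-t}=-\frac{\zeta^2\big[\mu\zeta(\zeta+\omega)-ab(\zeta^2-\zeta-\omega)\big]}{\chi(\zeta)}.$$
In Case 1, the bracket at $-1$ is less than $b\Lambda_1(a)<0$. In Case 2, it is nonzero at $\zeta=e^{i\theta}$, because $\mu\ne0$ and
$$\operatorname{Im}\frac{\zeta^2-\zeta-\omega}{\zeta(\zeta+\omega)}=\Big(1+\frac{\omega}{|\zeta+\omega|^2}\Big)\sin\theta\ne0 .$$
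So the critical mode has a nonzero coefficient in $X_t$.

**Finitely many local steps.** Now fix $\lambda'$. After $K$ steps, $y^t=y_*+\Pi(x^t-y_*)$, where $y_*$ is the exact solution and
$$\Pi=\big(I-\tfrac\eta\lambda(I+A)\big)^K,\qquad\|\Pi\|\le\exp\big(-(1-a)\eta K/\lambda\big).$$
The iteration matrix is continuous in $\mu$. It converges to the exact one, uniformly in $\mu$, as $\eta K/\lambda\to\infty$.

Choose a small closed interval in $(-a,b)\setminus\{0\}$ around the value of $\mu$ found above. On this interval, $\chi(1)\ne0$, the critical eigenvalues are simple and have nonzero coefficients in $X_t$, and the other eigenvalues lie strictly inside the circle. At the two endpoints, the critical modulus lies on opposite sides of $1$. These properties persist for $\eta K/\lambda\ge C'$. The intermediate value theorem then gives a $\mu$ for which the critical modulus is exactly $1$.

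For this $\mu$, all iterates are bounded, including the local ones, and $X_t^2$ has a positive limiting average. The same is therefore true of $\|\nabla f(\bar x^t)\|^2$. Also $\mathcal R_t=\|(I-\Omega+\Omega A)x^t\|^2/\lambda^2$, and this matrix has determinant $\chi(1)\ne0$. Thus $\mathcal R_t$ is at least a positive multiple of $X_t^2$.

**Bounded gradients.** In an eigenbasis of $A$, the loss $f_1$ is a sum of two scalar quadratics. Choose a radius exceeding the norms of all iterates. Beyond this radius, continue the convex quadratic linearly. If $a>0$, continue the concave one with second derivative $a/\lambda$ until its slope vanishes, and keep it constant afterwards. Define $f_2$ by reflection as before. The new losses are Lipschitz, bounded below, and have curvature in $[-\ell,L]$. The run is unchanged. ∎

### A.4 Proof of Theorem 3

**Signed weights.** Let $\theta_j=\pi/6+j\pi/(12n)$ for $0\le j\le n$. Let $l_j$ be the Lagrange polynomials for the nodes $\cos\theta_j$, and put
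$$\nu_j=-\frac1\pi\int_0^\pi l_j(\cos\theta)(1-\cos\theta)\,d\theta .$$
The Dirichlet kernel $D_k(\theta)=\sin((k+\frac12)\theta)/\sin(\theta/2)$ is a polynomial of degree $k$ in $\cos\theta$. It satisfies $(1-\cos\theta)D_k=\cos k\theta-\cos(k+1)\theta$. Therefore
$$\sum_j\nu_j=-1,\qquad\sum_j\nu_jD_k(\theta_j)=0\quad(1\le k\le n).\tag{11}$$
Since $|\cos\theta_j-\cos\theta_k|\ge\pi|j-k|/(24n)$,
$$\sum_j|\nu_j|\le\sum_j\frac{(48n/\pi)^n}{j!\,(n-j)!}\le(96e/\pi)^n\le84^n .$$

**The sequence.** Identify $\mathbb R^{2n+2}$ with $\mathbb C^{n+1}$. If $\nu_j<0$, let the clients have equal $j$-th coordinates and set $w_j=1$. Otherwise let them have opposite $j$-th coordinates and set $w_j=0$. Averaging then multiplies coordinate $j$ by $w_j$.

Put $q_j=e^{-i\theta_j}$ and $S_j=2-2\cos\theta_j\in[\frac14,\frac34]$. Define the variables of client 1 coordinatewise by
$$g_j^t=\sqrt{\frac{\nu_j}{S_j-w_j}}\;e^{it\theta_j},\qquad z_j^t=-\frac{g_j^t}{1-w_jq_j},\qquad y_j^t=(1-q_j+w_jq_j^2)z_j^t,$$
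and $x_j^{t+1}=w_jz_j^t$. This sequence is periodic and obeys (3), hence (2). It also satisfies $\|g^t\|^2\le4\cdot84^n\le\lambda L/4$. Some $\nu_j$ is negative, so the average model moves by a constant positive distance in each round.

**Interpolation.** For both values of $w_j$,
$$y_j^t=-ie^{-i\theta_j/2}\,\frac{S_j-w_j}{2\sin(\theta_j/2)}\,g_j^t .$$
By (11), for $|k|\le n$,
$$\langle g^t,y^{t+k}\rangle=\frac12\sum_j\nu_j\frac{\sin((k-\frac12)\theta_j)}{\sin(\theta_j/2)}=\begin{cases}1/2,&k=0,\\-1/2,&k=1,\\0,&\text{otherwise.}\end{cases}$$
Consider the triples $(y^s,g^s,\frac14)$ for $t\le s\le t+n$, together with $(0,0,0)$. We check (5) with $b=\lambda L$. Between two distinct rounds, the inner product in (5) is at most $-\frac12$ and the quadratic term is at most $\frac12$. Between a round and the origin, both inequalities follow from $\langle g^s,y^s\rangle=\frac12$ and $\|g^s\|^2/(2b)\le\frac18$.

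Hence a convex $\lambda L$-smooth function interpolates these data. Its infimal convolution with a sufficiently large multiple of the norm preserves the data, convexity and smoothness, and has bounded gradients. Dividing by $\lambda$ gives $f_1$. Reflecting the coordinates with $w_j=0$ gives $f_2$. ∎
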